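# A Constant-Factor Approximation for Vehicle Routing with Time-Windows When a Constant Fraction of the Prize Can Be Collected

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *Time-Window problem*, each of $n$ customers has a prize and one interval of time in which it can be served. Travel times obey the triangle inequality, and a vehicle that may wait must collect as much prize as possible. This problem was recently shown to have no constant-factor approximation unless P = NP. We show that the hardness disappears when a constant fraction of the prize can be collected. If the optimum is a $\delta$ fraction of the total prize, we give a deterministic polynomial-time $O(\log(2/\delta))$ approximation. The windows are arbitrary and are never violated, and travel times may be asymmetric. The same bound holds for any number of identical vehicles with common depots.

Several consequences need no assumption on $\delta$. The set-covering linear program for the minimum fleet size can be solved within a constant factor, although its pricing problem cannot unless P = NP. The minimum fleet size itself can be approximated within $O(\log n)$. If the windows recur daily and one route is driven each day, the average day of service can be minimized within a constant factor.

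**Keywords:** Approximation Algorithms, Vehicle Routing, Time Windows, Orienteering

## 1. INTRODUCTION

A dispatcher has a list of customers, and customer $v$ can be served only between a release time $R(v)$ and a deadline $D(v)$. Suppose that some route serves every customer on time. Finding it is NP-hard. Can the dispatcher at least find a route that serves a fixed fraction of them? What if the best route serves only half of the list, or if it takes $m$ vehicles to serve everyone? We show that in each case a constant fraction of the optimum can be found in polynomial time.

Bansal, Blum, Chawla and Meyerson [3] gave the first guarantee for arbitrary windows in general metrics, a ratio of $O(\log^2 n)$, and asked whether a constant is possible. Their main tool was *point-to-point orienteering*, the problem without windows, which they approximated by building on [4]. Chekuri, Korula and Pál [6] improved that tool and gave bounds depending on the lengths of the windows. Chekuri and Pál [8] obtained a logarithmic ratio in quasi-polynomial time. Constant ratios are known for a constant number of distinct windows [7] and for windows of comparable lengths [11]. When there are only deadlines, Friggstad and Swamy [12] obtain a constant ratio in time $n^{O(\log n\Delta)}$, where $\Delta$ is the largest distance.

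Zhao and Xiao [15] recently settled the worst case. Let $\varphi(x)=\sqrt{\log x/\log\log x}$. They give an $O(\varphi(n))$ approximation, and they rule out a constant ratio unless P = NP and a ratio of $o(\varphi(n))$ unless NP $\subseteq$ SUBEXP.

This leaves open the instances in which a substantial part of the demand can be met. To our knowledge, no ratio better than $O(\varphi(n))$ was known even when one route serves every customer. These instances are central to vehicle routing, where the usual goal is to serve everyone with as few vehicles as possible [9]. They also arise in scheduling with sequence-dependent setup times, when a plant has accepted roughly as many orders as it can fill. If the setup times obey the triangle inequality, that problem is a special case of ours: the travel time from job $i$ to job $j$ is the duration of $i$ plus the setup from $i$ to $j$.

**Our Results.** Throughout, travel times obey the triangle inequality but need not be symmetric. Waiting is allowed, each customer has one window, and all vehicles are identical and use the same depots. All algorithms are deterministic and run in polynomial time.

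Our main result is an $O(\log(2/\delta))$ approximation for the Time-Window problem with any number of vehicles, where $\delta$ is the fraction of the total prize that an optimal solution collects (Theorem 10 and Corollary 11). The algorithm does not need to know $\delta$. For one vehicle and unit prizes, the ratio is $O(\log(2n/\mathrm{OPT}))$. This is constant when $\mathrm{OPT}=\Omega(n)$, and it improves on [15] whenever $\log(2n/\mathrm{OPT})=o(\varphi(n))$. Some dependence on $\delta$ is necessary. Since $1/\delta\le n$, the lower bound of [15] excludes a ratio of $o(\varphi(1/\delta))$ unless NP $\subseteq$ SUBEXP.

Three consequences hold with no assumption on $\delta$.

- The set-covering linear program for the fleet size can be solved within a constant factor (Corollary 12). Programs of this kind underlie column generation for vehicle routing [9]. The usual way to approximate such a program is to approximate its pricing problem, but here that is the Time-Window problem itself.
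- The minimum fleet size can be approximated within $O(\log n)$, even with a vehicle capacity (Corollary 13). The best earlier bound we know is $O(\varphi(n)\log n)$, from greedy covering with [15].
- With daily windows and one route per day, the average day of service can be minimized within a constant factor (Corollary 14).

The obstacle is double counting. A dynamic program can join orienteering paths into a long route, but it cannot remember which customers the earlier paths served. We make the route forget its past instead. A linear program supplies a fractional set of auxiliary routes, which we call *carriers*. Wherever a window forces us to end one path and begin another, many carriers pass close by, and the route can trade futures with a random one. After such trades, serving a customer once leads to only a constant expected number of further visits.

The carriers and this exchange are the new ingredients. We combine them with the excess of a path [3, 4], the round-or-cut use of the ellipsoid method [1, 5], and cut constraints and a second-moment bound in the spirit of [13].

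Section 2 fixes notation, and Section 3 shows how to cut a route into blocks. Section 4 proves the main theorem. Section 5 derives the results for fleets, and Section 6 lists open questions.

## 2. NOTATION AND PRELIMINARIES

The vertices are a set $V$ of $n$ customers and two depots $r$ and $r'$, which may be copies of one location. The travel times $\ell(u,v)$ satisfy the triangle inequality, with $\ell(v,v)=0$. Customer $v$ has a prize $\Pi(v)$ and a window $[R(v),D(v)]\subseteq[0,T]$. All input numbers are nonnegative integers in binary. We write $\Pi(S)$ for the total prize of a set $S$, and logarithms are to base 2.

A vehicle leaves $r$ at time 0 and must reach $r'$ by time $T$. To let it stop anywhere, set $\ell(v,r')=0$ and make $\ell(r',v)$ one large number for all $v\ne r'$. We delete customers that no route can serve, and we assume $\Pi(V)>0$.

We may also assume that $\ell(u,v)\ge1$ for $u\ne v$. To arrange this, multiply all times by $n+2$, add 1 to each travel time between distinct vertices, and add $n+1$ to each deadline and to $T$. A sequence of distinct customers uses at most $n+1$ arcs, so its feasibility does not change.

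An *event* is a pair $(v,t)$ of a vertex and a real time. We write
$$(u,s)\preceq(v,t)\quad\text{if}\quad s+\ell(u,v)\le t .$$
This is a partial order, and $x\prec y$ implies that $y$ has a strictly later time than $x$. A *route* is a finite chain from $\alpha=(r,0)$ to $\omega=(r',T)$. It *serves* $v$ if it contains an event $(v,t)$ with $t$ in the window of $v$. Its prize is the total prize of the distinct customers it serves.

For $x\preceq y$, the *interval* $[x,y]$ is the set $\{z: x\preceq z\preceq y\}$. Transitivity gives the following property.

**Fact 1.** If two events of a chain lie in an interval, then so do all events between them.

Customer $v$ is *safe* in $[x,y]$ if every event $(v,t)\in[x,y]$ has $t$ in the window of $v$. On a trip from $x$ to $y$, the windows of safe customers can be ignored. We can therefore collect safe customers using the following result.

THEOREM 1 ([15, Theorem 1]; see [3] for symmetric travel times). *There are an integer constant $\rho$ and a deterministic polynomial-time algorithm with the following guarantee. Given nonnegative prizes, vertices $u,u'$ (possibly equal) and a budget of at least $\ell(u,u')$, it finds a $u$–$u'$ walk within the budget whose prize is at least $1/\rho$ times the best possible.*

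A *fractional fleet of size $m$* gives the routes $P$ weights $a_P\ge0$ that sum to $m$. The *coverage* of $v$ is the total weight of the routes serving $v$. The *value* of the fleet is $\sum_v\Pi(v)\min\{1,\text{coverage of }v\}$. For real $m\ge1$, let $\mathrm{OPT}_m$ be the largest value of a fractional fleet of size $m$. Then $\Pi(V)/n\le\mathrm{OPT}_m\le\Pi(V)$, and for integer $m$ no set of $m$ routes collects more than $\mathrm{OPT}_m$.

We have not tried to optimize constants or running times.

## 3. CUTTING A ROUTE INTO BLOCKS

We use the following decomposition twice: here to discretize time, and in Section 4 to compare a route with the output of a dynamic program.

LEMMA 2. *Let $\mathcal M$ be a family of sets of events. Every finite chain can be cut into consecutive blocks such that:*

*(a) if a block has first event $x$ and last event $y$, then either $x=y$ or $[x,y]$ contains no member of $\mathcal M$;*

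*(b) if $x$ and $x'$ are the first events of consecutive blocks, then $[x,x']$ contains a member of $\mathcal M$.*

PROOF. Start a block at the first unused event $x$. End it just before the first later event $x'$ for which $[x,x']$ contains a member of $\mathcal M$, or at the end of the chain if there is none. $\square$

Suppose that we keep only the odd blocks or only the even blocks. By (b), a member of $\mathcal M$ lies between any two successive blocks that we keep. All its events are $\succ$ the last event of the earlier block and $\preceq$ the first event of the later one.

LEMMA 3. *In polynomial time we can compute a set $E$, consisting of $\alpha$, $\omega$ and customer events within their windows, with the following property. For every route, there are four routes contained in $E$ that together serve all its customers. Each of the four has at most one event per customer.*

PROOF. Call $\alpha$, $\omega$ and the events $(v,R(v))$ and $(v,D(v))$ *corners*. Let $B$ be the set of numbers $t\pm\ell(u,v)$, where $t$ is the time of a corner and $u,v$ are vertices. Besides $\alpha$ and $\omega$, put into $E$ every event $(v,t)\in[\alpha,\omega]$ such that $t$ is in the window of $v$ and
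$$t=b+\ell(u,v)+\frac{j}{2n}\bigl(b'-b-\ell(u,u')\bigr)$$
for some $b,b'\in B$, $u,u'\in V$ and $j\in\{0,\dots,2n\}$.

Given a route, keep one serving event for each customer it serves. Apply Lemma 2 with the corners, as singletons, forming $\mathcal M$. Every customer of a block is safe in the interval $[x,y]$ of that block. This is immediate if $x=y$. Otherwise an unsafe customer would have events in $[x,y]$ both inside and outside its window, and so $[x,y]$ would contain a corner.

Fix a parity. Each block of this parity lies in an interval $[c,c']$ between corners, where the upper corner of one block is the lower corner of the next. We use $\alpha$ and $\omega$ at the two ends. We will split each block into a left part and a possibly empty right part, and retime each part as a chain in $E\cap[c,c']$. The two choices of parity and the two choices of side then give the four routes.

Let the block visit $u_1,\dots,u_k$ at times $t_1,\dots,t_k$. Define the excess
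$$\mathrm{ex}(g,h)=\sum_{j=g}^{h-1}\ell(u_j,u_{j+1})-\ell(u_g,u_h).$$
For every $j$ we have
$$t_k-t_1\ \ge\ \ell(u_1,u_j)+\ell(u_j,u_k)+\mathrm{ex}(1,j)+\mathrm{ex}(j,k).$$
Let $i$ be the largest index with $\mathrm{ex}(1,i)\le\mathrm{ex}(i,k)$. The left part is $u_1,\dots,u_i$, with start time $s=t_1$ and end time $t=t_k-\ell(u_i,u_k)$. If $i<k$, the right part is $u_{i+1},\dots,u_k$, with $s=t_1+\ell(u_1,u_{i+1})$ and $t=t_k$. Using $j=i$ and $j=i+1$ above, we see that either part $u_g,\dots,u_h$ satisfies
$$[(u_g,s),(u_h,t)]\subseteq[x,y],\qquad t-s\ge\ell(u_g,u_h)+2\,\mathrm{ex}(g,h).$$

Each customer $v$ of the part has an event in this smaller interval and is safe there. Hence
$$s+\ell(u_g,v)\ge R(v),\qquad t-\ell(v,u_h)\le D(v),\qquad c\preceq(u_g,s),\qquad (u_h,t)\preceq c'.$$
Decrease $s$ and increase $t$ as far as these conditions allow. The resulting values $b$ and $b'$ belong to $B$. Put $\sigma=b'-b-\ell(u_g,u_h)$, so that $\sigma\ge2\,\mathrm{ex}(g,h)$.

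By the triangle inequality, $\mathrm{ex}(g,j)$ is nondecreasing in $j$. Round each of its increments up to a multiple of $\sigma/(2n)$; if $\sigma=0$, all increments are already zero. Visit $u_j$ at time $b+\ell(u_g,u_j)$ plus the sum of the rounded increments up to $j$. Consecutive times then differ by at least the travel time, and all the rounded increments sum to at most $\mathrm{ex}(g,h)+\sigma/2\le\sigma$. The new events therefore form a chain in $[(u_g,b),(u_h,b')]\subseteq[c,c']$. They lie within their windows, and so they belong to $E$. $\square$

## 4. AN $O(\log(2/\delta))$ APPROXIMATION

We first give a linear relaxation. We then treat the *uniform case*, in which the relaxation serves every customer of a set $J$ to an extent of at least $\theta$. There we either find a good route or find a valid inequality that the current solution violates. The general case follows by grouping customers according to the extent to which they are served.

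### 4.1 A relaxation

Fix an integer $m\ge1$ and a target $K>0$, and let $M=4m$. Form the acyclic graph on $E$ with an arc $(x,y)$ whenever $x\prec y$. The variables are a nonnegative $\alpha$–$\omega$ flow $f$ of value $M$ and a number $q(v,t)\ge0$ for each customer event of $E$. Write $q(v)=\sum_tq(v,t)$, and let $f^{\rm in}(A)$ be the flow on arcs entering a set $A$. The constraints are
$$q(v)\le1\qquad\text{for all }v,\tag{1}$$
$$f^{\rm in}\bigl([(v,s),(v,t)]\bigr)\ \ge\sum_{s\le\tau\le t}q(v,\tau)\qquad\text{for all }v\text{ and }s\le t,\tag{2}$$
$$\sum_v\Pi(v)\,q(v)\ge K.\tag{3}$$
In (2), $s$ and $t$ range over $R(v)$, $D(v)$ and the times of the events of $v$ in $E$. The relaxation thus has polynomial size. None of the intervals in (2) contains $\alpha$ or $\omega$.

Call a feasible point $(f,q)$ *genuine* if there are weights $a_P\ge0$ of total $M$, on routes in $E$ with at most one event per customer, such that $q(v,t)\le\sum_{P\ni(v,t)}a_P$ for every $(v,t)$.

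LEMMA 4. *If $K\le\mathrm{OPT}_m$, then a genuine point exists.*

PROOF. In an optimal fractional fleet, replace each route by the four routes of Lemma 3, each with the weight of the original. Let $f$ be the resulting flow. Let $q(v,t)$ be the weight of the routes through $(v,t)$, divided by the larger of 1 and the coverage of $v$. Then (1) and (3) hold. A route $P$ contributes at most $a_P$ to the right side of (2), and it contributes only if it enters the interval. $\square$

### 4.2 The uniform case: stations and itineraries

Let $(f,q)$ be feasible. Let $J\subseteq V$ and $\theta>0$ be such that $1/\theta$ is an integer and $q(v)\ge\theta$ for all $v\in J$.

For $v\in J$, let $\tau^-(v)$ be the earliest time $t$ with $\sum_{\tau\le t}q(v,\tau)\ge q(v)/4$. Let $\tau^+(v)$ be the latest time $t$ with $\sum_{\tau\ge t}q(v,\tau)\ge q(v)/4$. An event $(v,t)$ is *central* if $\tau^-(v)\le t\le\tau^+(v)$. The central events of $v$ carry at least $q(v)/2\ge\theta/2$.

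Each $v\in J$ defines two intervals, which we call *stations*:
$$[(v,R(v)),\,(v,\tau^-(v))]\qquad\text{and}\qquad[(v,\tau^+(v)),\,(v,D(v))].$$
We write $\mathrm{bot}(A)$ and $\mathrm{top}(A)$ for the two ends of a station $A$. Stations have two useful properties.

**Fact 2.** Every station $A$ has $f^{\rm in}(A)\ge\theta/4$.

**Fact 3.** If an interval contains a central event of $v\in J$ and contains no station, then $v$ is safe in it.

PROOF. Fact 2 follows from (2). For Fact 3, suppose that the interval also contains $(v,t)$ with $t<R(v)$. The first station of $v$ lies entirely between this event and the central one, so the interval contains it. The case $t>D(v)$ is symmetric. $\square$

We add two *terminals*, $\{\alpha\}$ and $\{\omega\}$, whose bottom and top coincide. Let $A$ and $A'$ be stations or terminals with $\mathrm{top}(A)\prec\mathrm{bot}(A')$. A *leg* $e$ from $A$ to $A'$ is a chain from $\mathrm{top}(A)$ to $\mathrm{bot}(A')$, together with a set $S(e)\subseteq J$ of customers that this chain serves.

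An *itinerary* is a path of legs from $\{\alpha\}$ to $\{\omega\}$. Time increases strictly along each leg, so an itinerary has at most $N=2n+1$ legs. Its *nominal prize* is $\sum_e\Pi(S(e))$, which may count a customer many times.

LEMMA 5. *Given $J'\subseteq J$, we can find in polynomial time an itinerary with all sets $S(e)\subseteq J'$, whose nominal prize $G$ has the following property. On every route in $E$, the customers of $J'$ visited at central events have total prize at most $2\rho G$.*

PROOF. For each pair $A,A'$ with $\mathrm{top}(A)\prec\mathrm{bot}(A')$, try all customer events $x,y\in E$ with $\mathrm{top}(A)\preceq x\preceq y\preceq\mathrm{bot}(A')$. Apply Theorem 1 between the vertices of $x$ and $y$, with their time difference as the budget. Give prizes only to the customers of $J'$ that are safe in $[x,y]$. Each answer yields a leg from $A$ to $A'$. Keep the best one, or a direct leg with $S(e)=\emptyset$ if there is none. Return a path of largest nominal prize in the resulting acyclic graph.

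Now take a route in $E$, and keep one central event for each customer of $J'$ that has one on the route. Apply Lemma 2 with the stations as $\mathcal M$. Each customer is safe in the interval of its block, trivially for a single event and by Fact 3 otherwise.

The odd blocks or the even blocks hold at least half of the prize. By the remark after Lemma 2, these blocks are separated by stations, and each lies between a pair $A,A'$ considered above. The leg kept for that pair has at least $1/\rho$ of the prize of the block, and these legs form an itinerary. $\square$

Algorithm *Pack* (Figure 1) collects many itineraries while limiting the use of each customer. Every leg it outputs has weight $w(e)=\theta/N$, and repeated legs are treated as distinct. The *load* of $v$ is $\sum_{e:\,v\in S(e)}w(e)$.

---

**Input:** A feasible point $(f,q)$; a set $J$ with $q(v)\ge\theta$ for all $v\in J$.
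**Output:** A violated inequality, or itineraries of total weight $M$.

1. Repeat $NM/\theta$ times:

   (a) Let $J'$ be the set of customers in $J$ that belong to $S(e)$ for fewer than $N$ of the legs stored so far.

   (b) Apply Lemma 5 to $J'$, obtaining an itinerary of nominal prize $G$.

   (c) If $\Pi(J')\ge\Pi(J)/2$ and $G<\theta\,\Pi(J)/(8\rho M)$, stop and return the inequality
   $$\sum_{v\in J'}\Pi(v)\sum_{\tau^-(v)\le t\le\tau^+(v)}q(v,t)\ \le\ 2\rho MG.\tag{4}$$

   (d) Otherwise store the itinerary with weight $\theta/N$.

2. Return the stored itineraries.

**Figure 1: Algorithm *Pack*.** In (4), the set $J'$ and the numbers $\tau^\pm(v)$ and $G$ are constants.

---

LEMMA 6. *If* Pack *returns (4), then $(f,q)$ violates it and every genuine point satisfies it. Otherwise every load is at most $2\theta$, and*
$$\sum_v\Pi(v)\,\mathrm{load}(v)\ \ge\ \frac{\theta\,\Pi(J)}{8\rho}.$$

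PROOF. A genuine point satisfies (4) because its routes have total weight $M$ and each obeys the bound of Lemma 5. At the given point, the left side of (4) is at least $\frac\theta2\Pi(J')\ge\frac\theta4\Pi(J)>2\rho MG$.

Suppose that no inequality is returned. A customer gains at most $N$ legs in a round and gains none once it has $N$. Its load is therefore at most $2\theta$. If $\Pi(J')<\Pi(J)/2$ in some round, then customers with half the prize of $J$ have load at least $\theta$, which suffices. Otherwise every itinerary has nominal prize at least $\theta\,\Pi(J)/(8\rho M)$, and their weights sum to $M$. $\square$

### 4.3 From itineraries to a route

Each stored itinerary may serve only a few distinct customers, so we cannot simply choose one. We mix the itineraries with the help of the flow $f$.

Decompose $f$ into polynomially many routes $P$ with weights $\lambda_P>0$ of total $M$. These are the *carriers*; we will count none of their prize. Let $\mu(A)$ be the weight of the carriers that meet a station $A$. By Fact 1, a carrier enters $A$ at most once. Together with Fact 2, this gives
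$$\mu(A)=f^{\rm in}(A)\ge\theta/4.\tag{5}$$

An itinerary arrives at the bottom of a station and leaves from its top. Its vehicle is thus early enough to take over any carrier that meets the station. Likewise, the vehicle of any such carrier is early enough to take over the itinerary. Two carriers need not be able to trade with each other, and we never ask them to.

Let $z(P,A)$ be the first event of carrier $P$ in station $A$. List the stations that $P$ meets in the order of these events. Break ties in favor of the station whose bottom has the earlier time, and break remaining ties arbitrarily. This list cuts $P$ into *links*: one from $\alpha$ to the first station, one between each two consecutive stations, and one from the last station to $\omega$. A carrier that meets no station is a single link. The link from $A$ to $A'$ follows $P$ from $z(P,A)$ to $z(P,A')$, and these two events may coincide. Each link of $P$ has weight $\lambda_P$.

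The legs and links are the arcs of a weighted multigraph on the stations and terminals. The weight leaving $\{\alpha\}$ is $2M$. At a station $A$, the entering legs and the leaving legs have the same total weight $w(A)$. The entering links and the leaving links each have total weight $\mu(A)$. Put $W(A)=w(A)+\mu(A)$. Algorithm *Exchange* (Figure 2) takes a random walk in this multigraph.

---

**Input:** The weighted legs and links.
**Output:** A route.

1. Leave $\{\alpha\}$ by an arc chosen with probability proportional to its weight.

2. On arriving at a station $A$, take each leg $e$ leaving $A$ with probability $w(e)/W(A)$. With the remaining probability $\mu(A)/W(A)$, do the following.

   (a) If the walk arrived by a link, take the next link of the same carrier.

   (b) If it arrived by a leg, choose a carrier $P$ meeting $A$ with probability $\lambda_P/\mu(A)$, and take its link leaving $A$.

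3. On reaching $\{\omega\}$, return the concatenation of the arcs taken.

**Figure 2: Algorithm *Exchange*.**

---

LEMMA 7. *Along any sequence of arcs permitted by Step 2, the events are nondecreasing in $\preceq$, and no station is visited twice. In particular,* Exchange *returns a route.*

PROOF. At a station $A$, the walk passes from the last event of one arc to the first event of the next. The four possible passages are
$$\mathrm{bot}(A)\preceq\mathrm{top}(A),\quad \mathrm{bot}(A)\preceq z(P,A),\quad z(P,A)\preceq\mathrm{top}(A),\quad z(P,A)=z(P,A).$$
This proves the first claim. Note that all these events lie in $A$.

Suppose that the walk leaves $A$ and later arrives at $A$ again. By Fact 1, every event of this portion of the walk lies in $A$. The portion contains a leg, since otherwise it would follow a single carrier, whose list contains $A$ only once. Let its last leg end at $A'$. That leg starts at an event of $A$ and takes positive time, so $\mathrm{bot}(A')$ is strictly later than $\mathrm{bot}(A)$. In particular, $A'\ne A$.

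From $A'$ to $A$ the walk follows one carrier $P$, so $A'$ precedes $A$ in the list of $P$, and $z(P,A')\preceq z(P,A)$. But $z(P,A')$ lies in $A$, and $z(P,A)$ is the first event of $P$ in $A$. The two events are therefore equal. The tie-breaking rule then places $A$ before $A'$, a contradiction. $\square$

LEMMA 8. *The walk uses each leg $e$ with probability $w(e)/(2M)$. If every load is at most $2\theta$, then for each $v$ it uses a leg with $v\in S(e)$ with probability at least $\mathrm{load}(v)/(34M)$.*

PROOF. By Lemma 7, the transitions between arcs form an acyclic graph. We show by induction along it that every arc is used with probability equal to its weight divided by $2M$. This holds for the arcs leaving $\{\alpha\}$. A leg $e$ leaving a station $A$ receives weight $W(A)\cdot w(e)/W(A)=w(e)$. The link of $P$ leaving $A$ receives weight from the preceding link of $P$ and from the entering legs, for a total of
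$$\lambda_P\,\frac{\mu(A)}{W(A)}+w(A)\,\frac{\lambda_P}{W(A)}=\lambda_P .$$

Let $X$ be the number of legs used that have $v\in S(e)$. Then $\mathbb E[X]=\mathrm{load}(v)/(2M)$. Condition on the use of one such leg, and consider another leg $e'$. If $e'$ leaves $\{\alpha\}$, it cannot be used later. If it leaves a station $A$, then the walk visits $A$ at most once, and on that visit it chooses $e'$ with probability $w(e')/W(A)$ whatever its past. By (5), this is at most $4w(e')/\theta$.

The expected number of later legs containing $v$ is therefore at most $4\,\mathrm{load}(v)/\theta\le8$. Hence $\mathbb E[X^2]\le(1+2\cdot8)\,\mathbb E[X]$. If $\mathbb E[X]>0$, the Cauchy–Schwarz inequality gives
$$\Pr[X\ge1]\ \ge\ \frac{\mathbb E[X]^2}{\mathbb E[X^2]}\ \ge\ \frac{\mathbb E[X]}{17}.\qquad\square$$

The walk is easy to derandomize. For each arc and each customer $v$, a backward pass over the acyclic transition graph computes the probability that the rest of the walk uses a leg containing $v$. We can thus compute the conditional expectation of $\Pi\bigl(\bigcup_eS(e)\bigr)$, over the legs used, given any initial part of the walk. At each step we take an arc that maximizes it. Lemmas 6 and 8 now give the following.

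THEOREM 9. *Let $(f,q)$ be feasible, let $1/\theta$ be a positive integer, and let $q(v)\ge\theta$ for all $v\in J$. In deterministic time polynomial in $M$, $1/\theta$ and the lengths of the instance and of $(f,q)$, we can find one of the following:*

- *a route of prize at least $\theta\,\Pi(J)/(272\rho M)$;*
- *an inequality (4) that $(f,q)$ violates and every genuine point satisfies.*

### 4.4 The general case

Take $K=\Pi(V)/2^{L-1}$ for an integer $L\ge1$, and let $(f,q)$ be feasible. The customers with $q(v)\le2^{-L}$ contribute at most $K/2$ to (3). The others fall into the $L$ classes
$$\{v:\theta<q(v)\le2\theta\},\qquad\theta=2^{-1},\dots,2^{-L}.$$
Some class $J$ contributes at least $K/(2L)$, and so it satisfies $\theta\,\Pi(J)\ge K/(4L)$. For this class, Theorem 9 returns either a violated inequality or a route of prize at least
$$\frac{K}{4352\,\rho\,mL}.\tag{6}$$

Let $Q$ be the polytope defined by the relaxation together with all inequalities (4) that *Pack* can return. Their coefficients are prizes, and their right sides are integers at most $2\rho MN\,\Pi(V)$. There are thus finitely many, each of polynomial length. Given a separation oracle for such a polytope, the ellipsoid method finds a point of it or reports that it is empty, using polynomial time and polynomially many queries [14, Section 6.4].

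We answer a query by first checking the constraints of the relaxation and then applying Theorem 9. We stop as soon as a route is returned. Until then, every answer is a correct separating inequality for $Q$. If the method outputs a point of $Q$, we apply Theorem 9 to that point, and it must return a route. If $K\le\mathrm{OPT}_m$, then $Q$ contains a genuine point by Lemma 4, so the method cannot report that $Q$ is empty. In that case we obtain a route of prize at least (6). Figure 3 gives the complete algorithm.

---

**Input:** An instance of the Time-Window problem.
**Output:** A route.

1. Compute the set $E$ of Lemma 3.

2. For each $m\in\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$ and each $L\in\{1,\dots,\lceil\log n\rceil+1\}$, run the ellipsoid method with $K=\Pi(V)/2^{L-1}$. Answer each query as follows.

   (a) If it violates a constraint of the relaxation, return that constraint.

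   (b) Otherwise run *Pack* on the class $J$ that maximizes $\theta\,\Pi(J)$. If this gives an inequality, return it.

   (c) Otherwise run the derandomized *Exchange*, record its route, and end this run.

3. Return the best recorded route.

**Figure 3: Algorithm *TW*.**

---

THEOREM 10. *Suppose that travel times obey the triangle inequality, waiting is allowed, and each customer has one window. Algorithm* TW *runs in deterministic polynomial time. There is an absolute constant $c>0$ such that, for every real $m\ge1$, its route has prize at least*
$$\frac{c\cdot\mathrm{OPT}_m}{m\,\log\bigl(2\,\Pi(V)/\mathrm{OPT}_m\bigr)} .$$

PROOF. In every run $M\le8n$ and $1/\theta\le4n$, so the running time is polynomial. Since $\mathrm{OPT}_n=\Pi(V)$, it suffices to prove the bound for $m\le n$.

Let $\Lambda=\log(2\,\Pi(V)/\mathrm{OPT}_m)$, which lies between 1 and $1+\log n$. Consider the run with $L=\lceil\Lambda\rceil\le2\Lambda$ and with the power of two $m'\in[m,2m)$. Its target satisfies $\mathrm{OPT}_m/2<K\le\mathrm{OPT}_m\le\mathrm{OPT}_{m'}$. By (6), the theorem holds with $c=1/(34816\,\rho)$. $\square$

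## 5. FROM ONE ROUTE TO A FLEET

The results of this section assume the model of Theorem 10, with identical vehicles and common depots. Each runs Algorithm *TW* repeatedly with changing prizes. Note that $x/\log(2\,\Pi(V)/x)$ is increasing for $0<x\le\Pi(V)$.

### 5.1 A given number of vehicles

COROLLARY 11. *If $m$ routes can together collect $\delta\,\Pi(V)$, then in polynomial time we can find at most $m$ routes that collect $\Omega\bigl(\delta\,\Pi(V)/\log(2/\delta)\bigr)$.*

PROOF. We may assume $m\le n$. Run *TW* $m$ times, each time setting the prizes of the customers already served to zero. Let $\Lambda=\log(2/\delta)\ge1$. As long as less than $\delta\,\Pi(V)/2$ has been collected, the remaining instance has $\mathrm{OPT}_m\ge\delta\,\Pi(V)/2$. The logarithm in Theorem 10 is then at most $\Lambda+1\le2\Lambda$, so the next route gains at least $c\,\delta\,\Pi(V)/(4m\Lambda)$. $\square$

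### 5.2 Serving every customer

Let $m^*$ be the least size of a fractional fleet that gives every customer coverage at least 1. This is the value of the set-covering linear program. It lies between 1 and $n$ and is a lower bound on the number of vehicles needed. For *any* prizes we have $\mathrm{OPT}_{m^*}=\Pi(V)$. Hence *TW* always collects at least a fraction $\beta=c/m^*$ of the total prize.

COROLLARY 12. *In polynomial time we can find a fractional fleet of size $O(m^*)$ that gives every customer coverage at least 1.*

PROOF. We use multiplicative weights [2]. Run *TW* for $I=\lceil4n\log(2n)/c\rceil$ rounds. In each round give $v$ the prize $2^{I-k(v)}$, where $k(v)$ counts the earlier routes that serve $v$. Each round multiplies the total prize by at most $1-\beta/2$. At the end, $2^{-k(v)}\le n\,2^{-\beta I/2}$ for every $v$, and so $k(v)\ge\beta I/2-\log n\ge\beta I/4$. Give each of the $I$ routes weight $1/\min_vk(v)$. The resulting fleet has size at most $4/\beta$. $\square$

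COROLLARY 13. *In polynomial time we can serve all customers with $O(m^*\log(2n/m^*))$ routes. For $0<\epsilon\le1/2$, we can serve all but $\epsilon n$ of them with $O(m^*\log(1/\epsilon))$ routes. The minimum fleet size has an $O(\log n)$ approximation, even if customers have demands and vehicles have a common capacity.*

PROOF. Run *TW* repeatedly with unit prizes on the unserved customers. After $k$ rounds at most $ne^{-\beta k}$ remain, which gives the second claim. Once at most $m^*$ remain, each further round serves at least one. This gives the first claim.

Given a capacity $C$, assign each customer to one route that serves it. Split each route greedily into parts of demand at most $C$, and give each part its own vehicle. Two consecutive parts have total demand greater than $C$. The number of extra vehicles is therefore at most twice the total demand divided by $C$, which is at most twice the optimum. $\square$

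Finally, suppose that the windows recur every day and that one route is driven per day. We wish to minimize $\sum_v\Pi(v)\,\mathrm{day}(v)$, where $\mathrm{day}(v)\ge1$ is the first day on which $v$ is served. This is min-sum set cover [10] with routes as sets. The standard greedy step cannot be approximated within a constant here unless P = NP, but Theorem 10 is enough.

COROLLARY 14. *With daily windows and one route per day, the weighted average day of service has a polynomial-time constant-factor approximation.*

PROOF. Each day, run *TW* on the unserved customers, leaving those with zero prize until the end. Let $U^*(t)$ be the prize that an optimal schedule has not yet served after $t$ days. The optimal cost is $Z=\sum_{t\ge0}U^*(t)$.

If our unserved prize $U$ is at least $2U^*(t)$, then $t$ routes can collect half of it. Our next route then collects at least $cU/(4t)$. Let $C=\lceil8/c\rceil$, and divide our schedule into phases $j=0,1,\dots$ of $C2^j$ days each. If $U_j$ is our unserved prize at the start of phase $j$, then
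$$U_{j+1}\le U_j/4+2U^*(2^j).$$
Our cost is at most $CS$, where $S=\sum_j2^jU_j$. This sum is finite, because each day serves a new customer. The recurrence gives
$$S\ \le\ U_0+\frac S2+4\sum_{j\ge0}2^jU^*(2^j)\ \le\ \frac S2+8Z,$$
and so our cost is at most $16CZ$. $\square$

## 6. CONCLUSION

The constant ratio that Bansal, Blum, Chawla and Meyerson asked for is unattainable for general time-windows unless P = NP [15]. We have shown that it is attainable whenever a constant fraction of the prize can be collected, and that this case suffices for several covering problems.

Our dependence on $\delta$ is not known to be optimal. Assuming NP $\not\subseteq$ SUBEXP, the best ratio lies between about $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$ and $\log(1/\delta)$. The only non-constant loss in our proof is the choice of a single class in Section 4.4, and using several classes at once might narrow the gap. We also do not settle whether Deadline-TSP has a polynomial-time constant-factor approximation when $\delta$ is small, or whether the fleet size can be approximated within $o(\log n)$. By Corollary 12, a better polynomial-time rounding of the set-covering program would suffice for the latter.
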